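\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{The Worst-Case Peak Age-of-Information of Dependent Updates Under Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust queueing estimates the \emph{Peak Age-of-Information (PAoI)} of a First-Come-First-Served queue from moment information, and is meant to apply to dependent and heavy-tailed updates. We determine what such information guarantees in steady state. Suppose that the centered partial sums of the interarrival and service times obey given $L^p$ bounds $g(n)$, with $p>1$, $g(n)$ nondecreasing and $g(n)/n$ nonincreasing, and that the dependence is otherwise arbitrary. We give an explicit formula for the largest probability that the PAoI exceeds a threshold of at least two mean interarrival times. It is tight up to constant factors at loads $\rho$ bounded away from zero. For uncorrelated inputs we find the exact heavy-traffic constant. If $\sigma^2$ is the sum of the two variances and $\delta$ is the difference of the two means, the worst-case tail at level $x$ is asymptotic to $\min\{1,\sigma^2\ln^2(1-\rho)/(4\pi^2\delta x)\}$, uniformly in $x$. Pairwise independent updates with any prescribed finite-variance marginals attain it. For any number of independent sources that sample with a common period and obey linear variance bounds, we find the worst-case tail above an explicit level, up to universal constants and at every load. Finally, we characterize the moment bounds that control the expected PAoI. Kingman's bound holds up to a constant under four-wise independence, whereas three-wise independence allows an infinite mean.
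\end{abstract}

\section{Introduction}
A controller that acts on remote measurements needs those measurements to be recent. The \emph{Age-of-Information (AoI)} records how old the newest delivered measurement is \cite{kaul}, and the \emph{Peak Age-of-Information (PAoI)} is its value just before a delivery \cite{costa}. Safety requirements are naturally stated as bounds on the probability that the PAoI exceeds a deadline.

Most formulas for these quantities assume independent and identically distributed (\textit{i.i.d.}) interarrival and service times. Liu, Sang, Li and Ji \cite{liu} proposed to avoid this assumption by using robust queueing \cite{bandi}. Sums of $n$ interarrival or service times are allowed to deviate from their means by $\Gamma_an^{1/\alpha}$ or $\Gamma_sn^{1/\alpha}$, where $1<\alpha\le2$, and the system time is maximized over such paths. With arrival rate $\lambda$, service rate $\mu$ and $\delta=1/\lambda-1/\mu$, the bound of \cite{bandi} is of order
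\begin{equation}\label{eq:rq}
\hat P(\Gamma)\triangleq\frac{\Gamma^{\alpha/(\alpha-1)}}{\delta^{1/(\alpha-1)}}+\frac1\lambda,\qquad \Gamma=\Gamma_a+\Gamma_s.
\end{equation}
In \cite{liu} this bound is refined for light load and extended to two symmetric sources. The parameters are then fitted to means and variances by regression, and the result is used to approximate the expected PAoI. Heavy tails, unequal tail coefficients, and dependence between arrivals and services are left for future work.

Behind this program lies a question that the optimization over paths does not answer: \textit{if independence is dropped and only moments are known, how large can the PAoI of the stochastic system be?} We answer it by maximizing over all stationary ergodic inputs that obey the moment constraints. With $\rho=\lambda/\mu$, our contributions are the following.
\begin{itemize}
\item Theorem~\ref{th:main} gives the worst-case probability that the PAoI exceeds any threshold of at least $2/\lambda$. The arrival and service processes may have different moment orders, any bounds $g(n)$ on their centered partial sums with $g(n)$ nondecreasing and $g(n)/n$ nonincreasing, and any mutual dependence. The upper bound holds at all loads. It is tight up to a constant when $\rho$ is bounded away from zero.
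\item Theorem~\ref{th:sharp} gives the exact worst case as $\rho\uparrow1$ for uncorrelated inputs with finite variances. Relative to the \textit{i.i.d.} bound there is a penalty of order $\ln^2(1-\rho)$, and the sharp constant is $1/(4\pi^2)$. It is attained by inputs in which any two updates have the same joint law as in a prescribed GI/GI/1 queue, for example M/M/1.
\item Theorem~\ref{th:multi} treats independent heterogeneous sources that sample at common periodic instants and obey linear variance bounds. Above an explicit threshold, it gives the worst-case tail up to universal constants. A source of load $\rho_i$ incurs the penalty $\ln^2(2+\rho_i/(1-\rho))$, so multiplexing many small sources removes the logarithm.
\item Theorem~\ref{th:mean} gives a necessary and sufficient condition for the constraints of Theorem~\ref{th:main} to bound the expected PAoI. Theorem~\ref{th:four} shows that four is the exact order of independence needed for a two-moment bound of Kingman's form. Corollary~\ref{cor:cal} calibrates $\Gamma$ in Eq.~\eqref{eq:rq}, up to constants and for loads bounded away from zero.
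\end{itemize}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:single} and~\ref{sec:multi} study one source and several sources. Section~\ref{sec:mean} treats the expected PAoI and the variability parameters, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
For \textit{i.i.d.} inputs, Kingman \cite{kingman} bounded the mean waiting time by $(\sigma_a^2+\sigma_s^2)/(2\delta)$, where $\sigma_a^2$ and $\sigma_s^2$ are the interarrival and service variances. See \cite{vanl} for recent work on the extremal two-moment problem in that class, and \cite{ciucu} for martingale tail bounds with several renewal or Markov-modulated streams. The AoI of the GI/GI/1 queue is analyzed in \cite{inoue}, and that of a renewal stream with Poisson background traffic in \cite{mandjes}.

Robust queueing was developed in \cite{bgr,bandi} and applied to the PAoI in \cite{liu}. Building on \cite{fendick}, Whitt and You \cite{wy1,wy2} let the uncertainty set depend on the whole variance--time curve. Under regularity conditions, their approximation of the mean workload is asymptotically exact in light and heavy traffic. Those are limits for a fixed input model, whereas we seek guarantees over all inputs with the given statistics. Hajek and He \cite{hajek} showed that inputs with the same mean and autocorrelation can produce very different queues. It is also known that dependence can make the waiting time heavy-tailed \cite{daley,gyorfi}, and Lam \cite{lam} studied the worst case under small serial dependence. We are not aware of earlier matching bounds for the classes considered here.

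Several of our tools come from the theory of maximal inequalities. Dyadic chaining, and the logarithmic loss for orthogonal sums, are due to Rademacher and Menshov \cite{rademacher,menshov}. The square-root factorization used in Lemma~\ref{lem:sqrt} and its constant $1/\pi$ are known \cite{bennett,mathias,fhu}. Narayanan \cite{narayanan} constructed pairwise independent $\pm1$ walks of length $n$ whose maximum has order $\sqrt n\ln n$, using a randomly rotated harmonic profile of block biases. Our construction in Theorem~\ref{th:sharp} shares this idea, but it must also be stationary, have arbitrary marginals, and lose no constant factor. The special role of four-wise independence for random walks appears in \cite{bkr,narayanan}. Lemma~\ref{lem:thin} is a form of the standard discretization of quasi-concave functions \cite{brudnyi}, and Section~\ref{sec:multi} uses chaining with adaptive truncation in the manner of \cite{ossiander,agoz}.

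\section{Single-Source System}\label{sec:single}
\subsection{System Model}
One source sends updates to a monitor through a First-Come-First-Served (FCFS) server with an infinite buffer. Update $n$ arrives $T_n$ time units after update $n-1$ and needs service time $X_n$. An \emph{input} is a stationary ergodic sequence $(T_n,X_n)_{n\in\mathbb Z}$ of nonnegative pairs with $\E T_n=1/\lambda$ and $\E X_n=1/\mu$. We assume $\rho=\lambda/\mu<1$ and write $\delta=1/\lambda-1/\mu$. The stationary system time \cite{loynes} and the PAoI are
\[
S_n=\sup_{k\le n}\Big(\sum_{i=k}^nX_i-\sum_{i=k+1}^nT_i\Big),\qquad P_n=T_n+S_n .
\]
We study the \emph{excess PAoI} $Q\triangleq P_0-1/\lambda-1/\mu$, which is zero for a deterministic input. In terms of
\[
A(k)\triangleq\sum_{i=0}^{k-1}(T_{-i}-1/\lambda),\qquad B(k)\triangleq\sum_{i=0}^{k-1}(X_{-i}-1/\mu),
\]
we have
\begin{equation}\label{eq:Q}
Q=A(1)+\sup_{k\ge0}\,[B(k+1)-A(k)-\delta k].
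\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{The Worst-Case Approach}
An \emph{envelope} is a function $g:[1,\infty)\to[0,\infty)$ such that $g(t)$ is nondecreasing and $g(t)/t$ is nonincreasing. Given envelopes $g_a,g_s$ and exponents $p_a,p_s\in(1,\infty)$, let $\mathcal P$ be the set of inputs with
\begin{equation}\label{eq:class}
\|A(n)\|_{p_a}\le g_a(n),\qquad \|B(n)\|_{p_s}\le g_s(n)\qquad\text{for all }n\ge1,
\end{equation}
where $\|Y\|_p=(\E|Y|^p)^{1/p}$. With exponent $2$, Eq.~\eqref{eq:class} bounds the variance--time curves. Exponents below $2$ allow infinite variance, and $g(t)=\sigma t^{1/\alpha}$ corresponds to the uncertainty sets of \cite{bandi,liu}.

We need three lemmas. The first uses nonnegativity to discard short time scales.

\begin{lemma}\label{lem:block}
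For an integer $K\ge1$, let $Z^s_j=B((j+1)K)-B(K)$ and $Z^a_j=-A(jK)$. Then
\[
Q\le A(1)+B(K)+\frac{K-1}{\mu}+\sup_{j\ge0}\,[Z_j^s+Z_j^a-\delta Kj].
\]
\end{lemma}
\begin{proof}
If $jK\le k<(j+1)K$, then
\[
\sum_{i=0}^kX_{-i}-\sum_{i=0}^{k-1}T_{-i}\le\sum_{i=0}^{(j+1)K-1}X_{-i}-\sum_{i=0}^{jK-1}T_{-i}=B((j+1)K)-A(jK)+\frac K\mu-\delta Kj .
\]
Take the supremum over $k$ and add $A(1)-1/\mu$.
\end{proof}

The second lemma uses stationarity to discard long time scales.

\begin{lemma}\label{lem:horizon}
Let $Z_0=0,Z_1,\dots$ be the partial sums of a stationary sequence. Let $p\ge1$, $d,y>0$ and $0<\eta<1$, and let $M\ge1$ be an integer. Put $H=\max_{0\le j<M}Z_j$ and $D=(1-\eta)dM$. Then
\[
\Prob\Big(\sup_{j\ge0}(Z_j-dj)>y\Big)\le\frac{\E|Z_M|^p}{(\eta dM)^p}+\E H^p\cdot\sup_{i\ge0}\frac{i+1}{(y+iD)^p}.
\]
The last supremum is at most $\min\{y,D\}^{-p}$. If $p=2$ and $y>D$, it is at most $1/(4D(y-D))$.
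\end{lemma}
\begin{proof}
Apply the maximal ergodic inequality to the variables $|Z_{iM}-Z_{(i-1)M}|^p$, and then Jensen's inequality. Outside an event of probability at most $\E|Z_M|^p/(\eta dM)^p$, we get $Z_{iM}\le\eta dMi$ for all $i\ge0$. In that case, $Z_j-dj>y$ with $iM\le j<(i+1)M$ implies $Z_j-Z_{iM}>y+iD$. By stationarity, this happens for some $j$ with probability at most
\[
\sum_{i\ge0}\Prob(H>y+iD)=\E\,\#\{i\ge0:y+iD<H\}.
\]
If the count equals $i+1\ge1$, then it is at most $(i+1)H^p/(y+iD)^p$. The last two claims follow from $y+iD\ge(i+1)\min\{y,D\}$ and $(y+iD)^2\ge4(y-D)(i+1)D$.
\end{proof}

To estimate $H$ we use dyadic chaining. If $M=2^J$, each $Z_j$ with $j\le M$ is a sum of increments over dyadic intervals, at most one of each length. There are $M/2^r$ intervals of length $2^r$, so
\begin{equation}\label{eq:chain}
\Big\|\max_{j\le M}|Z_j|\Big\|_p\le\sum_{r=0}^J(M/2^r)^{1/p}\,\|Z_{2^r}\|_p .
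\end{equation}

The third lemma selects time scales that one input can exploit simultaneously without violating its envelope.

\begin{lemma}\label{lem:thin}
Let $g$ be a nonzero envelope, $0<\beta<1$ and $K\ge1$. Put $n_r=2^rK$ and $a_r=g(n_r)n_r^{-\beta}$ for $0\le r\le J$. There is a set $\mathcal R\subseteq\{0,\dots,J\}$ such that, for all $s\ge1$ and $n\ge1$,
\[
\sum_{r\in\mathcal R}a_r^s\ge c\sum_{r=0}^Ja_r^s,\qquad\sum_{r\in\mathcal R}g(n_r)\min\{1,n/n_r\}\le Cg(n).
\]
The constants depend only on $\beta$.
\end{lemma}
\begin{proof}
Let $\theta=\min\{\beta,1-\beta\}/2$, and let $\mathcal R$ consist of those $r$ with $a_r\ge2^{-\theta|r-r'|}a_{r'}$ for every $r'$. Given any $r$, let $r^*$ maximize $2^{-\theta|r-r'|}a_{r'}$ over $r'$. Then $a_r\le2^{-\theta|r-r^*|}a_{r^*}$, and $r^*\in\mathcal R$ by the triangle inequality. Summing over $r$ proves the first claim.

For $r<r'$ in $\mathcal R$, the definition gives
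\[
g(n_r)\le2^{-\theta(r'-r)}g(n_{r'}),\qquad g(n_{r'})/n_{r'}\le2^{-\theta(r'-r)}g(n_r)/n_r .
\]
Hence the terms of the second sum decay geometrically as $n_r$ moves away from $n$ in either direction. Each term is at most $g(n)$ because $g$ is an envelope.
\end{proof}

\subsection{Performance Analysis}
For $x\ge\delta$, which corresponds to a PAoI threshold of at least $2/\lambda$, define
\begin{equation}\label{eq:Phi}
\Phi_{p,g}(x)\triangleq\frac1{\delta x^{p-1}}\left(\int_{\max\{1,\lambda x\}}^{2x/\delta}\frac{g(t)}{t^{1+1/p}}\,dt\right)^{p},\qquad\Phi\triangleq\Phi_{p_a,g_a}+\Phi_{p_s,g_s}.
\end{equation}

\begin{theorem}\label{th:main}
Let $0<\rho_0\le\rho<1$. For all envelopes $g_a,g_s$ and all $x\ge\delta$,
\[
c\min\{1,\Phi(x)\}\le\sup_{\mathcal P}\Prob(Q>x)\le C\min\{1,\Phi(x)\}.
\]
Here $C$ depends only on $p_a,p_s$, and $c$ depends only on $p_a,p_s,\rho_0$.
\end{theorem}
\begin{proof}
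We begin by discretizing Eq.~\eqref{eq:Phi}. When $t$ changes by a factor $\kappa\ge1$, the function $g(t)t^{-1/p}$ changes by at most that factor. Also, the limits of integration have ratio at least $2$. Therefore, if $n_r=2^rK$, with $K$ within a factor $\kappa$ of $\max\{1,\lambda x\}$ and $n_J$ within a factor $\kappa$ of $x/\delta$, then
\begin{equation}\label{eq:disc}
\frac{G^p}{\delta x^{p-1}}\asymp\Phi_{p,g}(x),\qquad\text{where }G=\sum_{r=0}^Ja_r,\quad a_r=g(n_r)n_r^{-1/p}.
\end{equation}
The constants depend only on $p$ and $\kappa$.

\emph{Upper bound.} Let $K=\lceil\lambda x/8\rceil$, and let $M=2^J$ be the smallest power of two with $KM\ge x/\delta$. Since $K\le2x/\delta$, we have $KM\le2x/\delta$. Moreover $(K-1)/\mu\le x/8$. By Lemma~\ref{lem:block}, $Q>x$ implies one of
\[
A(1)>\frac x8,\quad B(K)>\frac x8,\quad\sup_j\Big(Z_j^a-\frac{\delta Kj}2\Big)>\frac x4,\quad\sup_j\Big(Z_j^s-\frac{\delta Kj}2\Big)>\frac x4 .
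\]
Each event involves one of the two sequences. Let $p,g,G$ refer to that sequence. The first two events have probability at most $(8g(K)/x)^p\le8^pKG^p/x^p$. For the last two, use Lemma~\ref{lem:horizon} with $d=\delta K/2$ and $\eta=1/2$, so that $\eta dM=D\ge x/4$. By Eq.~\eqref{eq:chain}, both $\|Z_M\|_p$ and $\|H\|_p$ are at most $(KM)^{1/p}G$. All four probabilities are thus at most $CG^p/(\delta x^{p-1})$, and Eq.~\eqref{eq:disc} applies.

\emph{Lower bound.} Suppose $(F_n)$ is bounded, stationary and ergodic, and $\xi_n=F_n-F_{n-1}\in[-1/\mu,1/\lambda]$. Then
\begin{equation}\label{eq:two}
(T_n,X_n)=(1/\lambda,\ 1/\mu+\xi_n)\qquad\text{and}\qquad(T_n,X_n)=(1/\lambda-\xi_n,\ 1/\mu)
\end{equation}
are both inputs. For either one, Eq.~\eqref{eq:Q} gives
\begin{equation}\label{eq:low}
Q\ge F_0-F_{-t}-\delta t-\xi_0^+\qquad(t\ge1).
\end{equation}
Let $(p,g)$ be the pair that contributes more to $\Phi(x)$; we may assume $g\ne0$. If $\|F_n-F_0\|_p\le g(n)$ for all $n$, then one of the two inputs belongs to $\mathcal P$. We construct such an $F$.

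Let $K=\lceil5\mu x\rceil$ and $R=\lceil1/\rho\rceil$. Let $J$ be the largest integer $J\ge0$ with $\delta2^JK\le2x$, or $J=0$ if there is none. Put $h=3x+\delta n_J$. Then $x/\delta<n_J\le Cx/\delta$ and $h\le Cx$, and Eq.~\eqref{eq:disc} holds. We also have $h/K\le1/\lambda$. Indeed, either $\delta n_J\le2x$ and $h\le5x\le K/\mu$, or $n_J=K$ and $h/K\le1/\mu+\delta$.

Take $\mathcal R$ from Lemma~\ref{lem:thin} with $\beta=1/p$, and let $G'=\sum_{r\in\mathcal R}a_r\ge cG$. Define
\[
\varphi_r(t)=\begin{cases}(1-t/n_r)^+,&t\ge0,\\(1+t/(Rn_r))^+,&t<0,\end{cases}\qquad f=-\frac h{G'}\sum_{r\in\mathcal R}a_r\varphi_r .
\]
Thus $f$ is a valley of depth $h$ supported in $[-Rn_J,n_J]$. Its increments lie in $[-h/(RK),h/K]\subseteq[-1/\mu,1/\lambda]$. Repeat these functions with an integer period $L\ge(R+3)n_J$, and put $F_n=f(n+\Theta)$ with $\Theta$ uniform on $\{0,\dots,L-1\}$.

The difference $\varphi_r(n+\Theta)-\varphi_r(\Theta)$ has modulus at most $\min\{1,n/n_r\}$, and it is nonzero with probability at most $2(R+1)n_r/L$. Minkowski's inequality and Lemma~\ref{lem:thin} give
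\[
\|F_n-F_0\|_p\le\frac{Ch}{GL^{1/p}}\sum_{r\in\mathcal R}g(n_r)\min\{1,n/n_r\}\le\frac{C_1x}{GL^{1/p}}\,g(n).
\]
So the envelope is respected for $L=\max\{(R+3)n_J,\lceil(C_1x/G)^p\rceil\}$. If $n_J<\Theta\le n_J+x/\delta$, then $F_0=\xi_0=0$ and
\begin{equation}\label{eq:event}
F_0-F_{-\Theta}=h\ge2x+\delta\Theta .
\end{equation}
In that case $Q\ge2x$ by Eq.~\eqref{eq:low}. This event has probability $\lfloor x/\delta\rfloor/L\ge c\min\{1,G^p/(\delta x^{p-1})\}$, and Eq.~\eqref{eq:disc} finishes the proof.
\end{proof}

The theorem identifies the time scales that matter. They run from about $\lambda x$ updates, the number that arrive in time $x$, to about $x/\delta$ updates, the number needed to drain a backlog $x$. In the worst case the effects of all these scales add up.

\subsection{The Exact Constant for Uncorrelated Updates}
Fix independent nonnegative variables $T^\circ,X^\circ$ with mean $1$ and finite variances, not both zero. At load $\rho$, the \emph{reference queue} is the GI/GI/1 queue with $T=T^\circ/\rho$ and $X=X^\circ$. Thus $\mu=1$ and $\delta=(1-\rho)/\rho$. Write
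\[
\sigma_a^2=\Var T,\qquad\sigma_s^2=\Var X,\qquad\sigma^2=\sigma_a^2+\sigma_s^2,\qquad\ell=\ln\frac1{1-\rho}.
\]
Let $\mathcal C$ be the set of inputs with these means for which $\Var A(n)\le\sigma_a^2n$, $\Var B(n)\le\sigma_s^2n$, and every $T_m$ is uncorrelated with every $X_n$. Let $\mathcal I\subseteq\mathcal C$ be the set of inputs in which any two updates $(T_m,X_m)$, $(T_n,X_n)$ have the same joint law as in the reference queue.

\begin{theorem}\label{th:sharp}
As $\rho\uparrow1$, both $\sup_{\mathcal C}\Prob(Q>x)$ and $\sup_{\mathcal I}\Prob(Q>x)$ equal
\[
(1+o(1))\min\left\{1,\ \frac{\sigma^2\ell^2}{4\pi^2\delta x}\right\},
\]
uniformly in $x>0$.
\end{theorem}

The upper bound needs a sharp form of Eq.~\eqref{eq:chain}. The next lemma adapts the factorization of \cite{bennett,fhu} to sequences that obey a variance bound but need not be orthogonal. Let $\tau_k=\binom{2k}k4^{-k}$ and $\gamma_M=\sum_{k<M}\tau_k^2$. The sequence $\tau_k$ is decreasing and convex, and $k\tau_k^2\le1$. By Stirling's formula, $\gamma_M\sim\pi^{-1}\ln M$.

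\begin{lemma}\label{lem:sqrt}
Let $Z_n=V_1+\dots+V_n$, where $(V_n)$ is stationary and centered, and suppose $\Var Z_n\le s^2n$ for all $n$. Then
$\E\max_{j\le M}Z_j^2\le s^2M\gamma_M(\sqrt{\gamma_M}+1)^2$.
\end{lemma}
\begin{proof}
Put $Y_m=\sum_{k<m}\tau_kV_{m-k}$. Since $(\sum_k\tau_kz^k)^2=1/(1-z)$, we have $Z_j=\sum_{m=1}^j\tau_{j-m}Y_m$. Hence $\max_{j\le M}Z_j^2\le\gamma_M\sum_{m=1}^MY_m^2$.

Fix $m\le M$ and let $b_k=(\tau_k-\tau_m)^+$, so that $Y_m=\sum_kb_kV_{m-k}+\tau_mZ_m$. The last term has $L^2$ norm at most $s$. The sequence $b_k$ is nonnegative, convex and finitely supported, and therefore so is $\psi(i)=\sum_{k\ge0}b_kb_{k+i}$ for $i\ge0$. Thus $\psi(i)=\sum_{n\ge1}w_n(n-i)^+$, where the $w_n\ge0$ are the second differences of $\psi$. It follows that
\[
\Var\sum_kb_kV_{m-k}=\sum_{i\in\mathbb Z}\psi(|i|)\,\E[V_0V_i]=\sum_nw_n\Var Z_n\le s^2\psi(0)\le s^2\gamma_M .
\]
So $\|Y_m\|_2\le s(\sqrt{\gamma_M}+1)$.
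\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $x_0=\sigma^2\ell^2/(4\pi^2\delta)$. By monotonicity in $x$, it suffices to treat $x\ge x_0$, where the claimed value is $x_0/x$. Fix $0<\eta<1/10$. All estimates below are uniform in $x\ge x_0$, and implied constants may depend on $\eta$ and the laws of $T^\circ,X^\circ$. We let $\eta\downarrow0$ at the end.

\emph{Upper bound over $\mathcal C$.} Take $K=\lceil\eta x\rceil$ and $M=\lfloor1/\delta\rfloor$. The sum $Z=Z^s+Z^a$ in Lemma~\ref{lem:block} satisfies $\Var Z_n\le\sigma^2Kn$. The events $A(1)>\eta x$ and $B(K)>\eta x$ have probability $O(1/x)$. Outside them, $Q>x$ implies $\sup_j(Z_j-\delta Kj)>(1-3\eta)x$. Apply Lemma~\ref{lem:horizon} with $p=2$ and $d=\delta K$, noting that $D\le K\le2\eta x$ for $\rho$ near $1$. Together with Lemma~\ref{lem:sqrt}, this gives
\[
\Prob(Q>x)\le O\Big(\frac1{\delta x}\Big)+\frac{(1+o(1))\,\sigma^2KM\ell^2/\pi^2}{4(1-\eta)\delta KM\,(1-5\eta)x}=\frac{1+o(1)}{(1-\eta)(1-5\eta)}\cdot\frac{x_0}x .
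\]

\emph{Lower bound over $\mathcal I$. Step 1: classes.} Split the law of $(T^\circ,X^\circ)$ into $q$ equally likely classes according to the quantiles of $X^\circ-T^\circ$, breaking ties at random. Let $\xi=X-T+\delta$, and let $\mathbf d\in\mathbb R^q$ list the conditional means of $\xi$ in the classes. Then $\mathbf d$ has sum zero and $|\mathbf d|^2/q\le\sigma^2$. As $\rho\uparrow1$, the vector $\mathbf d$ has a limit $\mathbf d^\circ$. As $q\to\infty$, we have $|\mathbf d^\circ|^2/q\to\Var(X^\circ-T^\circ)$, because step averages of the quantile function converge in $L^2$.

Fix a large $q$ and an integer vector $\mathbf e_1$ of sum zero whose direction is close to that of $\mathbf d^\circ$. We can do this so that, for $\rho$ near $1$,
\begin{equation}\label{eq:kappa}
\kappa\triangleq\langle\mathbf e_1,\mathbf d\rangle>0,\qquad(1-\eta)\sigma^2\le\frac{\kappa^2}{q|\mathbf e_1|^2}\le\sigma^2 .
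\end{equation}
By Gram--Schmidt over the rationals, extend $\mathbf e_1$ to an orthogonal basis $\mathbf e_1,\dots,\mathbf e_{q-1}$ of the sum-zero subspace that consists of integer vectors.

\emph{Step 2: an uncorrelated driving sequence.} Choose an odd integer $M\sim1/\delta$ and a multiple $K\sim x/\sqrt\ell$ of $q$. Define the $M$-periodic sequence
\[
u_b=\frac2M\sum_{k=1}^{(M-1)/2}\sin\frac{2\pi kb}M .
\]
Its discrete Fourier transform vanishes at frequency $0$ and has modulus $1$ elsewhere. Hence, with sums over one period,
\begin{equation}\label{eq:u}
|u_b|\le1,\qquad\sum_bu_b=0,\qquad\sum_bu_bu_{b+j}=\ind\{M\text{ divides }j\}-\frac1M .
\end{equation}
For $1\le b\le M/2$, summing the sines gives
\[
u_b=\frac{\cos(\pi b/M)-(-1)^b}{M\sin(\pi b/M)}=\frac{1-(-1)^b}{\pi b}+O\Big(\frac1M\Big).
\]
Since $u_{M-b}=-u_b$, it follows that
\begin{equation}\label{eq:usum}
\sum_{b=1}^ru_b=\frac1\pi\ln\big(1+\min\{r,M-1-r\}\big)+O(1)\qquad(0\le r<M).
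\end{equation}
Set
\[
h=\frac{2\pi x}{\kappa\ell},\qquad v_i=\frac K{q|\mathbf e_i|^2},\qquad R=\left\lceil\frac{h^2}{M(v_1-1)}\right\rceil,\qquad L=KMR .
\]
We have $R\asymp\delta x/\ell^{3/2}\ge c\sqrt\ell\to\infty$. So Eq.~\eqref{eq:kappa} gives
\begin{equation}\label{eq:L}
\frac x\delta\le\frac{x^2}{\delta x_0}\le L\le\frac{1+o(1)}{1-\eta}\cdot\frac{x^2}{\delta x_0}.
\end{equation}
Group the updates into \emph{frames} of $MR$ \emph{blocks}, each of $K$ updates, and place update $0$ uniformly in its frame. Independently for each frame, draw $\Theta$ uniformly from $\{0,\dots,M-1\}$ and an independent fair sign $\epsilon$. Give block $b$ of the frame the value
\[
\hat Y_b=h(u_{b-\Theta}+\epsilon/M)\quad(0\le b<M),\qquad\hat Y_b=0\quad(M\le b<MR).
\]
By Eq.~\eqref{eq:u}, the first $M$ values are centered and have covariance matrix $(h^2/M)I$. Therefore, when the blocks are indexed from the one containing update $0$, their values form a stationary, centered, uncorrelated sequence with variance $h^2/(MR)\le v_1-1$. Also $|\hat Y_b|\le2h=o(K)$.

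\emph{Step 3: pairwise independence.} Round each $\hat Y_b$ to an adjacent integer, independently and without bias. This adds at most $1/4$ to the stationary variance. Then add \textit{i.i.d.} symmetric noise with values $0,\pm\lceil\sqrt K\rceil$, chosen so that the result $Y_b^{(1)}$ has stationary variance exactly $v_1$. For $2\le i<q$, let $Y_b^{(i)}$ be independent noise of the same kind with variance $v_i$. Put
\[
\boldsymbol\nu_b=\frac Kq(1,\dots,1)+\sum_{i=1}^{q-1}Y_b^{(i)}\mathbf e_i .
\]
For $\rho$ near $1$, this is a nonnegative integer vector with sum $K$. Its stationary covariance matrix is $K/q$ times the projection onto the sum-zero subspace. So it has the same first two moments as a uniform multinomial vector with $K$ trials. Different blocks are uncorrelated.

Fill block $b$ with $\nu_{b,i}$ labels of class $i$ for each $i$, in uniformly random order. Given the labels, draw the pairs $(T_n,X_n)$ independently from the conditional laws of their classes. The frames are \textit{i.i.d.} and the phase is uniform, so this sequence is stationary and ergodic.

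Condition on the position of update $0$ within its block, which is independent of the sequence $(\boldsymbol\nu_b)$. Two distinct updates then have classes $(i,j)$ with probability
\[
\frac{\E[\nu_{b,i}\nu_{b',j}]}{K^2}\quad\text{if they lie in blocks }b\ne b',\qquad\frac{\E[\nu_{b,i}(\nu_{b,j}-\ind\{i=j\})]}{K(K-1)}\quad\text{if both lie in block }b .
\]
Both expressions equal $1/q^2$. Hence the input belongs to $\mathcal I$.

\emph{Step 4: the PAoI.} Let $t$ be the position of update $0$ in its frame. Since $KM=o(x/\delta)$, Eq.~\eqref{eq:L} shows that the event $KM<t\le(1-\eta)x/\delta$ has probability at least $((1-\eta)^2-o(1))x_0/x$. Condition on any such $t$. Let $\Xi$ be the sum of $\xi_n=X_n-T_n+\delta$ from the first update of block $\Theta+1$ of this frame through update $0$. It has at most $t$ terms, so $S_0\ge\Xi-\delta t$.

Given $\Theta$ and $\epsilon$, the sums over complete blocks are independent, with means $\kappa\hat Y_b$ and variances $O(K)$. Their total variance is $O(x/\delta)=o(x^2)$. The last, possibly incomplete, block contributes $O(K)=o(x)$ in $L^1$. By Eq.~\eqref{eq:usum} and the uniformity of $\Theta$,
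\[
\frac\Xi x=\frac{2\pi}\ell\sum_{b=1}^{M-1-\Theta}u_b+o(1)\longrightarrow2\qquad\text{in probability},
\]
uniformly in $t$. Since $Q\ge\Xi-(1-\eta)x-O(1)$, the conditional probability of $Q>x$ tends to $1$. Thus $\Prob(Q>x)\ge((1-\eta)^2-o(1))x_0/x$.
\end{proof}

For \textit{i.i.d.} inputs, the inequalities of Kingman and Markov bound the tail of the waiting time by $\sigma^2/(2\delta x)$. Theorem~\ref{th:sharp} shows that knowing the joint law of every pair of updates leaves an extra factor $\ell^2/(2\pi^2)$. If the two sequences may be correlated with each other, the upper bound holds with $\sigma=\sigma_a+\sigma_s$, by the same proof and Minkowski's inequality.

\section{Multi-Source System}\label{sec:multi}
The extremal inputs above coordinate the whole load across many time scales. We now show how much of this effect remains when the load is divided among independent sources.

\subsection{System Model}
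There are $N$ independent sources, each with its own monitor, and one FCFS server. Every source generates an update at each time $n/\lambda$, and simultaneous updates are served in any order. The service times $(X_n^{(i)})_{n\in\mathbb Z}$ of source $i$ are nonnegative, stationary and ergodic, with mean $m_i>0$. Their centered partial sums $B_i(k)=\sum_{j=0}^{k-1}(X_{-j}^{(i)}-m_i)$ satisfy
\[
\Var B_i(k)\le\sigma_i^2k\qquad(k\ge1).
\]
Let $\mathcal M$ be the set of all such systems. Put $\rho_i=\lambda m_i$, assume $\rho=\sum_i\rho_i<1$, and let $\delta=(1-\rho)/\lambda$.

With $T_n=1/\lambda$ and $X_n=\sum_iX_n^{(i)}$, the variable $P_n$ is the largest of the $N$ peak ages in round $n$. Writing $B=\sum_iB_i$, Eq.~\eqref{eq:Q} becomes $Q=\sup_{k\ge1}[B(k)-\delta(k-1)]$.

\subsection{Performance Analysis}
\begin{theorem}\label{th:multi}
Let $\ell_i=\ln(2+\rho_i/(1-\rho))$ and $v=\sum_{i=1}^N\sigma_i^2\ell_i^2$. There are universal constants $c,C$ such that, for every $N$, every $\rho<1$ and every $x\ge1/\lambda+\max_i\sigma_i^2/m_i$,
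\[
c\min\Big\{1,\frac v{\delta x}\Big\}\le\sup_{\mathcal M}\Prob(Q>x)\le C\min\Big\{1,\frac v{\delta x}\Big\}.
\]
The upper bound holds for all $x\ge\delta$.
\end{theorem}
\begin{proof}
Note that $\ell_i=\ln(2+m_i/\delta)$.

\emph{Step 1: one source on one interval.} Let $I=[a,a+r]$ be an integer interval whose length $r$ is a power of two, and put $\omega_i(I)=\max_{k\in I}|B_i(k)-B_i(a)|$. We claim that
\begin{equation}\label{eq:osc}
\Prob(\omega_i(I)>y)\le C\sigma_i^2\ell_i^2r/y^2\qquad\text{whenever }y\ge\delta r/100 .
\end{equation}
Let $K\le r$ be the largest power of two with $(K-1)m_i\le y/2$. Either $K=r$ or $r/K\le400m_i/\delta$. Since $B_i(k)+m_ik$ is nondecreasing,
\[
\omega_i(I)\le y/2+\max_{0\le j\le r/K}|B_i(a+jK)-B_i(a)| .
\]
By Eq.~\eqref{eq:chain}, the maximum has $L^2$ norm at most $\sigma_i\sqrt r\,(1+\log_2(r/K))\le C\sigma_i\ell_i\sqrt r$. This proves Eq.~\eqref{eq:osc}.

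\emph{Step 2: all sources on one interval.} Let $n=2^J$, $y=\delta n/100$, $\varepsilon_i=\sigma_i^2\ell_i^2n/y^2$ and $\varepsilon=\sum_i\varepsilon_i$. We show that
\begin{equation}\label{eq:all}
\Prob\Big(\max_{0\le t<n}B(t)>18y\Big)\le C\varepsilon .
\end{equation}
We may assume that $\varepsilon$ is below any given universal constant. For $0\le k\le J$, the $2^k$ dyadic subintervals of $[0,n]$ of length $n2^{-k}$ form \emph{level} $k$. Put $y_k=(3/4)^ky$, and call an interval $I$ of level $k$ \emph{bad for $i$} if $\omega_i(I)>y_k$. By Eq.~\eqref{eq:osc}, this has probability at most $C\varepsilon_i(8/9)^k$.

Let $I$ have level $k\ge1$. Let $G_i(I)$ be the event that no strict ancestor of $I$ is bad for $i$, so that $\Prob(G_i(I)^c)\le C\varepsilon_i$. Let $\Delta_i(I)$ be the value of $B_i$ at the left end of $I$ minus its value at the left end of the parent of $I$. Define
\[
\zeta_i(I)=\ind_{G_i(I)}\big(\Delta_i(I)+2y_{k-1}\ind\{I\text{ is bad for }i\}\big).
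\]
Suppose that $[0,n]$ is bad for no source, which fails with probability at most $C\varepsilon$. Let $I_k$ be the interval of level $k$ that contains $[t,t+1]$. Then
\begin{equation}\label{eq:tele}
B_i(t)\le\sum_{k=1}^J\zeta_i(I_k).
\end{equation}
Indeed, if no $I_k$ is bad for $i$, the sum telescopes to $B_i(t)$. If $I_k$ is the first bad one, the sum equals $2y_{k-1}$ plus the value of $B_i$ at the left end of $I_k$. This is at least $B_i(t)$ because $I_{k-1}$ is not bad.

For $I$ of level $k$ we have $\E\Delta_i(I)=0$ and $\E\Delta_i(I)^2\le C\varepsilon_iy^22^{-k}$. Consequently,
\[
|\zeta_i(I)|\le3y_{k-1},\qquad\E\zeta_i(I)^2\le C\varepsilon_iy^22^{-k},\qquad|\E\zeta_i(I)|\le C\varepsilon_iy2^{-k/2}.
\]
For the last bound, apply the Cauchy--Schwarz inequality to $\E[\ind_{G_i(I)}\Delta_i(I)]=-\E[\ind_{G_i(I)^c}\Delta_i(I)]$. The remaining part of $\zeta_i(I)$ has mean at most $C\varepsilon_iy(2/3)^k$.

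Thus, for small $\varepsilon$, the sum $\sum_i\zeta_i(I)$ has mean at most $0.9^ky$. Its terms are independent, so its fourth central moment is at most
\[
C(\varepsilon y^22^{-k})^2+Cy_k^2\,\varepsilon y^22^{-k}\le C\varepsilon y^42^{-k}(9/16)^k .
\]
Since $9/16<0.9^4$, Markov's inequality and a union bound show that, with probability at least $1-C\varepsilon$, we have $\sum_i\zeta_i(I)\le2\cdot0.9^ky$ for every $k\ge1$ and every $I$ of level $k$. Summing Eq.~\eqref{eq:tele} over $i$ proves Eq.~\eqref{eq:all}.

\emph{Step 3: upper bound.} If $Q>x\ge\delta$, then $B(k)>(x+\delta k)/2$ for some $k\ge1$. Let $n_0$ be the power of two with $x/\delta<n_0\le2x/\delta$, and let $n$ be the first of $n_0,2n_0,4n_0,\dots$ that exceeds $k$. Then $B(k)>\delta n/4>18\delta n/100$. By Eq.~\eqref{eq:all},
\[
\Prob(Q>x)\le\sum_{j\ge0}\frac{Cv}{\delta^22^jn_0}\le\frac{Cv}{\delta x}.
\]

\emph{Step 4: lower bound.} Let $z=\max\{x,v/(c_0\delta)\}$, where $c_0\le1/2$ is a small universal constant. Then $v/(\delta z)=\min\{c_0,v/(\delta x)\}$. For each source we find an admissible law and an event $E_i$ with $\Prob(E_i)\ge c\sigma_i^2\ell_i^2/(\delta z)$ on which
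\begin{equation}\label{eq:Ei}
B_i(k_i)\ge2z+\delta k_i
\end{equation}
for an index $k_i\le Cz/\delta$ determined by that source.

If $m_i\ge\delta$, use the service times constructed in Theorem~\ref{th:main} for the means $m_i$ and $m_i+\delta$, with $p=2$, $g(t)=\sigma_i\sqrt t$ and threshold $z$. The load of that system is at least $1/2$. Since $z\ge1/\lambda\ge m_i+\delta$, its value of $\Phi_{2,g}(z)$ is $\sigma_i^2\ln^2(2+2m_i/\delta)/(\delta z)$. Now Eq.~\eqref{eq:event} gives Eq.~\eqref{eq:Ei}.

If $m_i<\delta$, take $X_n^{(i)}=m_i+4z(\chi_n-\theta)$, where the $\chi_n$ are \textit{i.i.d.} Bernoulli variables with mean $\theta=\sigma_i^2/(16z^2)$. This is admissible because $4z\theta\le m_i/4$ and $16z^2\theta=\sigma_i^2$. Let $k_i=\lfloor z/\delta\rfloor$, and let $E_i$ be the event that $\chi_{-j}=1$ for some $0\le j<k_i$. It has probability at least $c\min\{1,\theta k_i\}$, which suffices since $\ell_i\le\ln3$. On $E_i$ we have $B_i(k_i)\ge4z-z/4$, so Eq.~\eqref{eq:Ei} holds.

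Shrink the events by independent coin tosses so that $\Prob(E_i)=c_1\sigma_i^2\ell_i^2/(\delta z)$ for a universal $c_1\le1$. Their total probability is $w=c_1v/(\delta z)\le1/2$. Given source $i$ and the event $E_i$, the sum $\sum_{j\ne i}B_j(k_i)$ is centered and has variance at most $Cvz/\delta\le Cc_0z^2$. For small $c_0$, it is therefore at least $-z/2$ with conditional probability at least $3/4$, and then $Q>z\ge x$. The $E_i$ are independent, so Bonferroni's inequality gives $\Prob(Q>x)\ge3w/4-w^2/2\ge w/2$.
\end{proof}

For $N$ sources of equal load, the penalty is $\ln^2(2+\rho/(N(1-\rho)))$. It has order $\ell^2$ in heavy traffic for fixed $N$, and it is bounded once $N\ge1/(1-\rho)$.

\section{Expected PAoI and Variability Parameters}\label{sec:mean}
We return to the single-source system and to the quantity approximated in \cite{liu}.

\subsection{Moment Constraints}
\begin{theorem}\label{th:mean}
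At any fixed load $\rho\in(0,1)$, we have $\sup_{\mathcal P}\E P_0<\infty$ if and only if
\[
\int_1^\infty\Big(\frac{g_a(t)}t\Big)^{p_a}dt+\int_1^\infty\Big(\frac{g_s(t)}t\Big)^{p_s}dt<\infty .
\]
\end{theorem}
\begin{proof}
Constants in this proof may depend on $\lambda$, $\mu$, the exponents and the envelopes. For $x\ge1/\lambda$ we have $\Phi_{p,g}(x)\le C(g(\lambda x)/x)^p$. Integrating the upper bound of Theorem~\ref{th:main} proves sufficiency.

Suppose that the integral diverges for $(p,g)$. Take $\mathcal R$ from Lemma~\ref{lem:thin} with $K=1$, $\beta=1-1/p$ and any $J$. Let $R=\lceil1/\rho\rceil$. For $r\in\mathcal R$, let pattern $r$ be the path that rises from $0$ with slope $1/\lambda$ for $2^r$ steps and then returns linearly to $0$ in $R2^r$ steps. Add a flat pattern of one step. Let $F$ be the stationary concatenation of \textit{i.i.d.} patterns in which the fraction of steps belonging to pattern $r$ is $w_r=c_1(g(2^r)/2^r)^p$. By Lemma~\ref{lem:thin} with $n=1$, these fractions sum to less than $1$ for a small $c_1$ that does not depend on $J$.

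We have $|F_n-F_0|\le\min\{n/\lambda,\max\{F_0,F_n\}\}$. After decreasing $c_1$ if necessary, Lemma~\ref{lem:thin} gives
\[
\E|F_n-F_0|^p\le2\lambda^{-p}\sum_{r\in\mathcal R}w_r\min\{n,2^r\}^p\le g(n)^p .
\]
So one of the inputs in Eq.~\eqref{eq:two} lies in $\mathcal P$. If update $0$ is at the $t$-th rising step of a pattern, Eq.~\eqref{eq:low} gives $P_0\ge t/\mu$. Hence
\[
\E P_0\ge c\sum_{r\in\mathcal R}2^rw_r\ge c\sum_{r=0}^J2^r\big(g(2^r)/2^r\big)^p,
\]
where the second step is Lemma~\ref{lem:thin} with $s=p$. The right side diverges as $J\to\infty$.
\end{proof}

\subsection{Limited Independence}
By Theorem~\ref{th:mean}, a linear bound on the variance--time curve does not bound the mean. The next result says how much independence must be added.

\begin{theorem}\label{th:four}
(a) Suppose that $(T_n)$ and $(X_n)$ are each four-wise independent, with finite variances $\sigma_a^2$ and $\sigma_s^2$. Whatever the dependence between the two sequences,
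\[
\E P_0\le\frac1\lambda+\frac1\mu+C\,\frac{\sigma_a^2+\sigma_s^2}\delta
\]
with a universal constant $C$.

(b) Take any stable GI/GI/1 queue with $\Prob(X>T)>0$. There is an input with $\E P_0=\infty$ in which any two updates have the same joint law as in that queue. If the upper half of the law of $X-T$ has positive mean, the same holds with any three updates.
\end{theorem}
\begin{proof}
(a) Let $Z_k=V_1+\dots+V_k$, where the $V_k$ are identically distributed, centered and four-wise independent, with variance $s^2$. By Lemma~\ref{lem:block} with $K=1$, it suffices to prove $\E\sup_k(Z_k-dk)\le Cs^2/d$ and to apply this twice with $d=\delta/2$.

For $i\le j\le k$, four-wise independence gives $\E[(Z_j-Z_i)^2(Z_k-Z_j)^2]=s^4(j-i)(k-j)$. So $m_{ijk}=\min\{|Z_j-Z_i|,|Z_k-Z_j|\}$ satisfies $\Prob(m_{ijk}\ge y)\le s^4(k-i)^2/y^4$ for all $y>0$. Theorem~10.1 of \cite{billingsley} states that this inequality implies $\Prob(U_n\ge y)\le Cs^4n^2/y^4$, where $U_n=\max_{0\le i\le j\le k\le n}m_{ijk}$ and $C$ is universal. We also use the deterministic bound $\max_{k\le n}|Z_k|\le3U_n+\max_{k\le n}|V_k|$ from \cite[Sec.~10]{billingsley}. Splitting the indices into dyadic ranges yields
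\[
\E\sup_{k\ge0}(Z_k-dk)\le\sum_{n=1,2,4,\dots}\Big[\E(3U_n-dn/4)^++n\,\E(|V_1|-dn/4)^+\Big].
\]
The first terms are at most $C\min\{s\sqrt n,s^4/(d^3n)\}$, and so they sum to at most $Cs^2/d$. The second terms sum to at most $\E[|V_1|\cdot8|V_1|/d]=8s^2/d$.

(b) Split the law of $(T,X)$ into $q\ge2$ equally likely classes by the quantiles of $X-T$. Choose $q$ so that $X-T$ has mean $u>0$ in the top class. A \emph{segment of level $j\ge1$} consists of $q$ runs of $q^{j-1}$ equal labels, one run for each class, in uniformly random order. Concatenate \textit{i.i.d.} segments whose levels have probabilities proportional to $q^{-2j}$. The mean length is finite, so there is a stationary ergodic version. In it, a given index lies in a segment of level $j$ with probability $w_j=(q-1)q^{-j}$, at a uniform position. Given the labels, draw the updates independently from their classes.

Fix a lag $k\ge1$ and put $t_j=(1-k/q^j)^+$, so that $t_0=0$. Two indices at distance $k$ lie in the same segment with probability $\sum_{j\ge1}w_jt_j$. They lie in the same run with probability
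\[
\sum_{j\ge1}w_jt_{j-1}=\frac1q\sum_{j\ge1}w_jt_j .
\]
Given a common segment, their labels therefore agree with probability $1/q$, and by symmetry they are independent and uniform. The same is true given different segments. This proves pairwise independence. Under the additional hypothesis we may take $q=2$ and write the labels as signs. Their law is invariant under a global change of sign, so all third moments vanish and any three labels are independent.

If update $0$ is at position $t$ of a run of the top class, then $\E[S_0\mid\text{labels}]\ge ut$. Hence $\E S_0\ge(u/q)\sum_jw_jq^{j-1}/2=\infty$.
\end{proof}

For example, the three-wise statement applies to the M/M/1 queue with $\rho>1/3$. With $\mu=1$, the event $X>\rho T$ has probability $1/2$, and the conditional mean of $X-T$ on it is $3/2-1/(2\rho)>0$.

\subsection{Variability Parameters}
We can now give a probabilistic meaning to the robust queueing formula $\hat P(\Gamma)$ of Eq.~\eqref{eq:rq}.

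\begin{corollary}\label{cor:cal}
Let $p_a=p_s=p$, $g_a(t)=s_at^{1/\alpha}$ and $g_s(t)=s_st^{1/\alpha}$, where $1<\alpha\le2$ and $s=s_a+s_s>0$. Let $0<\rho_0\le\rho<1$. The following hold with constants that depend only on $p,\alpha,\rho_0$.

(a) Let $x_\varepsilon=\inf\{x\ge1/\lambda:\sup_{\mathcal P}\Prob(Q>x)\le\varepsilon\}$. For $0<\varepsilon<c$,
\[
x_\varepsilon\asymp\hat P(s\Lambda\varepsilon^{-1/p}),\qquad\text{where }\Lambda=\int_{1-\rho}^2u^{1/\alpha-1/p-1}du\asymp\begin{cases}1,&p>\alpha,\\\ln(2/(1-\rho)),&p=\alpha,\\(1-\rho)^{1/\alpha-1/p},&p<\alpha.\end{cases}
\]

(b) If $p>\alpha/(\alpha-1)$, then $\sup_{\mathcal P}\E P_0\asymp\hat P(s)$. Otherwise $\sup_{\mathcal P}\E P_0=\infty$.
\end{corollary}
\begin{proof}
For $x\ge1/\lambda$, the substitution $t=ux/\delta$ in Eq.~\eqref{eq:Phi} gives
\[
\Phi(x)\asymp(x_1/x)^{p(\alpha-1)/\alpha},\qquad x_1=(s\Lambda)^{\alpha/(\alpha-1)}\delta^{-1/(\alpha-1)} .
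\]
Part (a) now follows from Theorem~\ref{th:main}. If $p>\alpha/(\alpha-1)$, then $\Lambda\asymp1$ and the exponent exceeds $1$, so integrating the tail gives the upper bound in (b). For the lower bound, use $\E P_0\ge1/\lambda$ and, when $x_1\ge1/\lambda$, use $\E P_0\ge x_1\Prob(Q>x_1)$. The remaining case follows from Theorem~\ref{th:mean}.
\end{proof}

So Eq.~\eqref{eq:rq} has the correct form for worst-case high quantiles, but $\Gamma$ must grow with the load when $p\le\alpha$. This includes the standard case $p=\alpha=2$. No choice of $\Gamma$ based on means and variances alone bounds the expected PAoI of all uncorrelated inputs. This does not contradict the pathwise bounds of \cite{bandi,liu}; it shows which assumptions are needed to turn them into guarantees for the stochastic system.

\section{Conclusion}\label{sec:conclusion}
We determined the worst-case PAoI tail of a FCFS queue with dependent input under moment envelopes, up to constants at loads bounded away from zero. We found the exact heavy-traffic constant for uncorrelated and pairwise independent updates, and we quantified the gain from multiplexing independent periodic sources. For the expected PAoI, we identified both the envelopes and the order of independence that give a finite bound.

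Several questions remain. The lower constant in Theorem~\ref{th:main} deteriorates as $\rho\downarrow0$, and we have no formula that is uniformly tight in that regime. Exact constants at a fixed load, or under long-range dependence, are also open. Finally, Theorem~\ref{th:multi} assumes common sampling instants, and it is natural to ask for the analogous result when each source has its own dependent interarrival times.

\end{document}
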